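\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\vv}[1]{\underline{\mathsf{#1}}}
\newcommand{\Io}{I_{\mathrm{ORB}}}
\newcommand{\Il}{I_{\mathrm{lin}}}
\newcommand{\Co}{C_{\mathrm{ORB}}}
\newcommand{\Cb}{\overline{C}_{\mathrm{ORB}}}
\allowdisplaybreaks
\begin{document}

\title{On the Capacity of ORBGRAND: Exceeding the GMI in Rayleigh Fading, and Bounds for General Bit Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits guessing random additive noise decoding (ORBGRAND) tests error patterns in an order that depends only on the ranks of the bit reliabilities. The best rate known for this decoder is its generalized mutual information (GMI). We leave the decoder unchanged and study its capacity over all codebooks, for memoryless binary-input channels. First, we derive an achievable rate that is never below the GMI. For antipodal signaling, linear codes strictly exceed the GMI on the coherent Rayleigh fading channel at every signal-to-noise ratio, and on the Gaussian channel up to 0 dB. On very noisy Z-channels, constant-composition codes gain a factor approaching four. Second, we prove strong converse bounds. They determine the capacity of ORBGRAND to first order as it tends to zero, uniformly over all bit channels. On symmetric channels they also determine its distance from one bit within a factor of 1.86. Finally, with ties in reliability broken at random, we show that the largest possible gap between the uniform-input mutual information and the GMI is an explicit constant, just below 0.154 bit, attained by an erasure channel.
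\end{abstract}

\section{Introduction}
Guessing random additive noise decoding (GRAND) \cite{grand} decodes a block code by applying error patterns to the hard decisions until a codeword appears. Soft GRAND \cite{sgrand} orders the patterns by likelihood, which requires a new list for each received block. Ordered reliability bits GRAND (ORBGRAND) \cite{orb} orders them by the sum of the reliability ranks of the flipped bits. One list then serves every block and every channel, at the price of a mismatched decoding metric.

The cost of this mismatch has been measured by the generalized mutual information (GMI). In \cite{liu}, the GMI of ORBGRAND was derived for the additive white Gaussian noise (AWGN) channel. In \cite[Thm.~1]{source}, Li and Zhang extended it to general bit channels and applied it to bit-interleaved coded modulation (BICM). We denote their rate by $\Io$. In \cite{fbl} \cite{aband}, it was refined to third order in the code length and shown to be tight for codebooks with independent and identically distributed (i.i.d.) uniform entries. Other works change the decoder. In \cite{cdf}, companding the ranks by a channel-dependent function was shown to achieve the uniform-input mutual information $I$, and in \cite{wan} the order of the queries was optimized. For ORBGRAND itself, these results do not say whether a better codebook can exceed $\Io$, what limit holds for all codebooks, or how large $I-\Io$ can be.

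In this paper we address these three questions. Theorem~\ref{th:ach} gives an achievable rate that contains $\Io$ as a special case, and two sufficient conditions for a strict improvement. One condition covers every channel whose reliability has a concave, nonuniform distribution function. It includes Rayleigh fading, where \cite{source} observed a visible gap, and the improvement there is obtained with linear codes. Theorem~\ref{th:conv} gives strong converse bounds for arbitrary codebooks. They match the new rate to first order in the low-capacity limit, where $\Io$ can be too small by a factor approaching four. Theorem~\ref{th:gap} finds the maximum of $I-\Io$ over all bit channels. We do not obtain an exact capacity formula for a general fixed channel.

We build on several ideas from mismatched decoding \cite{survey}. Our rate has the form of a two-letter superposition coding rate \cite{multi} \cite{sb15}, with the metric offset familiar from the constant-composition (LM) rate. Two-letter superposition was shown numerically in \cite{counter} to exceed the LM rate on an asymmetric binary-input channel. The pairing of coordinates is that of Plotkin \cite{plotkin}. It was used to raise mismatched rates in \cite{alsan}, where the receiver also performs a polar transform. Our converse adapts the auxiliary receiver method of \cite{genie}; see also \cite{kang}. Those converses concern finite alphabets and do not cover a metric built from ranks. What we add is the linear construction for the rank metric, an analytic criterion for strict gain that applies to symmetric channels, and auxiliary channels that make the converse asymptotically tight.

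Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} contains the three theorems. Section~\ref{sec:app} applies them to specific channels and to BICM, and Section~\ref{sec:end} concludes.

\section{System Model and ORBGRAND}
\label{sec:model}
\subsection{System Model}
The channel is memoryless, with input $\rv X\in\{+1,-1\}$ and output densities $q_\pm(y)$ with respect to a common measure. Rates are in nats. Single-letter expectations $\E$ refer to a uniform input, and $\E_\pm$ to the inputs $\pm1$. We assume $0<I<\ln2$, where $I=I(\rv X;\rv Y)$. The binary entropy function is $h$.

Let $\rv T=\ln(q_+(\rv Y)/q_-(\rv Y))\in[-\infty,\infty]$. The reliability $|\rv T|$ has distribution function $\Psi$ and quantile function $\Psi^{-1}$. The channel is \emph{symmetric} if the law of $\rv T$ given $+1$ equals that of $-\rv T$ given $-1$.

We allow $\Psi$ to have jumps. Equal reliabilities are ordered by independent labels $\xi$, uniform on $[0,1]$, and $\sgn(0)$ is decided by a fair coin. These random choices are regarded as part of $\rv Y$. They play no role if $|\rv T|$ has no atoms. Define
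\[
\rv U=(1-\xi)\Psi(|\rv T|^-)+\xi\Psi(|\rv T|),\qquad \rv S=\sgn(\rv T)\,\rv U .
\]
Then $\rv U$ is uniform on $[0,1]$ and $|\rv T|=\Psi^{-1}(\rv U)$ almost surely. Since $\E[\rv X|\rv Y]=\tanh(\rv T/2)$, the function
\[
b(u)=\E[\rv X\sgn(\rv T)\,|\,\rv U=u]=\tanh(\Psi^{-1}(u)/2)
\]
is nondecreasing with values in $[0,1]$. We use the parameters
\begin{align*}
\alpha&=\E[\rv X\rv S]=\int_0^1ub(u)\,du\in(0,\tfrac12),\\
\mu&=\E[\rv U\,\mathbf 1(\rv X\ne\sgn(\rv T))]=\tfrac14-\tfrac{\alpha}{2},\\
\sigma^2&=\operatorname{var}\rv S=\tfrac13-(\E\rv S)^2\in[\tfrac1{12},\tfrac13].
\end{align*}
On a symmetric channel, $\rv X\rv S$ is independent of $\rv X$, and $\sigma^2=1/3$.

\subsection{ORBGRAND and Its Capacity}
A codebook of length $N$ is a subset of $\{\pm1\}^N$ whose words are sent with equal probability. Let $\rv R_n$ be the rank of $|\rv T_n|$ in increasing order. It is almost surely the rank of $\rv U_n$. Without a query limit, ORBGRAND returns a codeword minimizing $\sum_n\rv R_n\mathbf 1(x_n\ne\sgn(\rv T_n))$. Equivalently, it maximizes
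\begin{equation}
\sum_{n=1}^Nx_n\hat{\rv S}_n,\qquad \hat{\rv S}_n=\sgn(\rv T_n)\rv R_n/N. \label{eq:rule}
\end{equation}
Our results hold however ties between codewords are resolved.

The capacity $\Co$ is the supremum of the rates at which some sequence of codebooks has vanishing average error probability under (\ref{eq:rule}). Let $\Cb$ be the infimum of the rates above which this probability tends to one for every sequence of codebooks. Thus $\Co\le\Cb\le\ln2$.

With $s=-\theta$, the rate in \cite[Thm.~1]{source} is
\begin{align}
\Io&=\ln2-\inf_{s>0}\Big\{\int_0^1\ln(1+e^{-su})\,du+s\mu\Big\}\label{eq:gmi}\\
&=\ln2-\inf_{s>0}\E\ln(1+e^{-s\rv X\rv S}).\notag
\end{align}
It is an increasing function of $\alpha$ alone. The minimizer $s_0$ is the unique solution of
\begin{equation}
\int_0^1u\,[t(u)-b(u)]\,du=0,\quad t(u)=\tanh(s_0u/2).\label{eq:stat}
\end{equation}

\section{Capacity Analysis of ORBGRAND}
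\label{sec:main}
\subsection{Achievable Rate}
Fix $c\in\mathbb R$, $s>0$ and $0<\rho\le1$. Let $\rv V_1,\rv V_2$ be independent copies of $\rv V=\rv X(\rv S-c)$, and put
\begin{gather*}
\rv B_0=1+e^{-s(\rv V_1+\rv V_2)},\qquad \rv B_1=e^{-s\rv V_1}+e^{-s\rv V_2},\\
\rv L=\ln(\rv B_0/\rv B_1),\\
R(c,s,\rho)=\ln2-\tfrac12\E\ln\rv B_0-\tfrac12\E\ln(1+e^{-\rho\rv L}).
\end{gather*}
Let $I_*$ be the supremum of $R(c,s,\rho)$, and let $\Il$ be the supremum with $c=0$.

\begin{theorem}\label{th:ach}
For every channel in Section~\ref{sec:model},
\[
\Co\ge I_*\ge\Il\ge\Io .
\]
Rates below $\Il$ are achieved by cosets of linear codes, and by linear codes if the channel is symmetric. Moreover:
\begin{enumerate}
\item[(a)] If $\Psi^{-1}(u)/u$ is nondecreasing and not constant on $(0,1)$, then $\Il>\Io$. This holds whenever $\Psi$ is concave on $[0,\infty)$ and is not a uniform distribution function.
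\item[(b)] If $\E\tanh(s_0\rv S/2)\ne0$, then $I_*>\Io$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We use two lemmas, proved in Appendix~\ref{app:lem}. The first removes the dependence between the ranks. For $P\in[0,1]$, let $G_P$ be the distribution function of $\rv U$ when $\Pr[\rv X=+1]=P$, and put $\rv S^P=\sgn(\rv T)G_P(\rv U)$.

\begin{lemma}\label{lem:rank}
If the transmitted word has a fraction $P$ of entries equal to $+1$, then $\sum_n|\hat{\rv S}_n-\rv S_n^P|$ has mean at most $2\sqrt N$. For an i.i.d.\ uniform input, the same holds with $\rv S_n$ in place of $\rv S^P_n$.
\end{lemma}

\begin{lemma}\label{lem:gain}
Take $c=0$ and $s=s_0$, and let $\Delta=\E[\rv L\tanh(\rv L/2)]-\E\rv L$. If $\Delta>0$, then
\begin{equation}
\Il\ge\Io+\frac{\Delta^2}{4\,\E\rv L^2}.\label{eq:gain}
\end{equation}
If $\Psi^{-1}(u)/u$ is nondecreasing and not constant, then $\Delta>0$.
\end{lemma}

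\emph{Code construction.} Let $N=2J$, fix $\epsilon>0$, and set
\begin{align*}
r_0&=\E\ln(1+e^{-\rho\rv L}),& k_0&=\lceil J(r_0+2\epsilon)/\ln2\rceil,\\
r_1&=\E\ln\rv B_0,& k_1&=\lceil J(r_1+s\epsilon+2\epsilon)/\ln2\rceil .
\end{align*}
Draw independent uniform binary matrices $\rv H_0$ and $\rv H_1$, of sizes $k_0\times J$ and $k_1\times N$. Split $\underline e\in\mathbb F_2^N$ into halves $(\underline e',\underline e'')$, and define the linear code
\[
\mathcal L=\{\underline e:\ \rv H_0(\underline e'+\underline e'')=0,\ \rv H_1\underline e=0\}.
\]
Two words of $\{\pm1\}^N$ belong to the same \emph{cell} if they differ by a flip pattern in $\mathcal L$ and have the same number of entries $+1$. When $c=0$ we drop the second requirement, so that the cells are cosets. There are at most $(N+1)2^{k_0+k_1}$ cells.

Send a uniform word $\vv X\in\{\pm1\}^N$, independent of the matrices, and use its cell as the codebook.

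\emph{Error probability.} Let $\rv B_{0,j},\rv B_{1,j},\rv L_j$ be formed from the pair $(\rv V_j,\rv V_{J+j})$. By Lemma~\ref{lem:rank} and the law of large numbers, with probability tending to one,
\begin{equation}
\begin{gathered}
\sum_n|\hat{\rv S}_n-\rv S_n|\le\epsilon J,\qquad\sum_j\ln\rv B_{0,j}\le J(r_1+\epsilon),\\
\sum_j\ln(1+e^{-\rho\rv L_j})\le J(r_0+\epsilon).
\end{gathered}\label{eq:typ}
\end{equation}
Condition on an input and output satisfying (\ref{eq:typ}). An error requires a nonzero $\underline e\in\mathcal L$ with $\sum_ne_n\rv X_n\hat{\rv S}_n\le0$ and $c\sum_ne_n\rv X_n=0$. Such a pattern satisfies
\begin{equation}
\sum_ne_n\rv V_n\le\epsilon J.\label{eq:bad}
\end{equation}
Group the patterns by $\underline w=\underline e'+\underline e''$. The number of patterns in group $\underline w$ satisfying (\ref{eq:bad}) is at most
\[
\sum_{\underline e:\,\underline e'+\underline e''=\underline w}e^{s\epsilon J-s\sum_ne_n\rv V_n}=e^{s\epsilon J}\prod_j\rv B_{w_j,j}.
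\]
A nonzero pattern passes the checks $\rv H_1$ with probability $2^{-k_1}$. Independently, a whole group $\underline w\ne0$ passes $\rv H_0$ with probability $2^{-k_0}$. Put $\Lambda=2^{-k_1}e^{s\epsilon J}\prod_j\rv B_{0,j}$, so that $\Lambda\le e^{-\epsilon J}$. Using $\min\{1,z\}\le z^\rho$ inside each nonzero group, we bound the conditional error probability by
\begin{align*}
&\Lambda+2^{-k_0}\sum_{\underline w\ne0}\Big(2^{-k_1}e^{s\epsilon J}\prod_j\rv B_{w_j,j}\Big)^\rho\\
&\quad\le\Lambda+\Lambda^\rho\,2^{-k_0}\prod_j(1+e^{-\rho\rv L_j})\le2e^{-\epsilon J}.
\end{align*}
Hence some fixed matrices give a vanishing error probability, with ties counted as errors.

Given its cell, $\vv X$ is uniform on that cell. Cells with fewer than $2^{N-k_0-k_1-1}/(N+1)$ words have total probability at most $1/2$. So some cell of at least this size has at most twice the average error probability. For odd lengths, append a symbol common to all codewords; this changes each $\hat{\rv S}_n$ by $O(1/N)$. Letting $\epsilon\to0$ gives $\Co\ge R(c,s,\rho)$.

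If $c=0$, the error event depends only on the variables $\rv X_n\rv S_n$. On a symmetric channel they are independent of $\vv X$, so $\mathcal L$ itself may be used.

\emph{Comparison with the GMI.} Since $\rv B_0+\rv B_1=(1+e^{-s\rv V_1})(1+e^{-s\rv V_2})$,
\begin{align}
R(c,s,1)&=\ln2-\E\ln(1+e^{-s\rv V})\notag\\
&=\frac{s\alpha}2-\E\ln\cosh\frac{s(\rv S-c)}2.\label{eq:rho1}
\end{align}
In particular $R(0,s_0,1)=\Io$. The derivative of (\ref{eq:rho1}) in $c$ at this point is $(s_0/2)\E\tanh(s_0\rv S/2)$, which proves (b). Part (a) follows from Lemma~\ref{lem:gain}. For its last sentence, concavity of $\Psi$ makes $\Psi^{-1}$ convex with $\Psi^{-1}(0^+)=0$, so $\Psi^{-1}(u)/u$ is nondecreasing.
\end{IEEEproof}

The gain needs no larger query budget. The transmitted word in this proof is i.i.d.\ uniform. The position of the true error pattern in the list therefore has the same law as under the random coding of \cite{source} \cite{aband}.

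\subsection{Strong Converse Bounds}
\begin{theorem}\label{th:conv}
There is an absolute constant $K$ such that every channel in Section~\ref{sec:model} satisfies
\begin{equation}
\frac{\alpha^2}{2\sigma^2}\le I_*\le\Co\le\Cb\le\frac{\alpha^2}{2\sigma^2}+K\alpha^3.\label{eq:low}
\end{equation}
If the channel is symmetric, then also
\begin{gather}
\Cb\le\Io+K\Io^2,\label{eq:sym}\\
\sqrt{2\mu}\,\ln2\le\ln2-\Cb\le\ln2-\Io\le\pi\sqrt{\mu/3}.\label{eq:high}
\end{gather}
\end{theorem}

Expanding (\ref{eq:rho1}) at $c=0$ gives $\Io=3\alpha^2/2+O(\alpha^4)$. Thus (\ref{eq:low}) says that, uniformly over all bit channels,
\begin{equation}
\frac{\Co}{\Io}=\frac1{3\sigma^2}+O(\alpha),\qquad1\le\frac1{3\sigma^2}\le4.\label{eq:ratio}
\end{equation}
The two ends of (\ref{eq:high}) differ by the factor $\pi/(\sqrt6\ln2)<1.86$.

\begin{IEEEproof}
We give the channel a second output $\rv Z$, drawn memorylessly from $(\rv X,\rv Y)$. Write $\tau=\E[\rv X|\rv Z]$, and for $|a|<1$ define
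\begin{equation}
A(a)=\E_-\Big[\rv S^P\frac{1+\tau}{1+a\tau}\Big]-\E_+\Big[\rv S^P\frac{1-\tau}{1+a\tau}\Big].\label{eq:A}
\end{equation}
The next lemma is a rank-metric, strong converse counterpart of the bound in \cite{genie}. It is proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:genie}
Let $\eta>0$. Suppose that for each $P\in[0,1]$ there is a second output such that $A(a)\ge\eta$ for all $|a|<1$, and the channel $\rv X\to\rv Z$ has Shannon capacity at most $\bar R$. Then $\Cb\le\bar R$.
\end{lemma}

All implied constants below are absolute. For the upper bounds in (\ref{eq:low}) and (\ref{eq:sym}) we may assume that $\alpha$ is below an absolute constant. Otherwise they follow from $\Cb\le\ln2$ by enlarging $K$.

\emph{Proof of (\ref{eq:low}).} For the lower bound, take $c=\E\rv S$ and $s=2\alpha/\sigma^2$ in (\ref{eq:rho1}), and use $\ln\cosh z\le z^2/2$.

For the upper bound, note that $b$ is nondecreasing, so $\E|\tanh(\rv T/2)|=\int b\le2\int ub=2\alpha$. Given $\rv X=x$, the output has density $1+x\tanh(\rv T/2)$ relative to its law under uniform input. Hence $|G_P(u)-u|\le2\alpha$ and $|\rv S^P-\rv S|\le2\alpha$. Let $\nu$ be the law of $\rv S^P$ under uniform input, with mean $c_P$ and variance $\sigma_P^2$. Then
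\[
\E[\rv X\rv S^P]\le\alpha+4\alpha^2,\qquad|\sigma_P-\sigma|\le2\alpha .
\]
For $0<\kappa\le1/8$, let $\rv Z$ given $\rv X=x$ have the law
\[
[1+x\kappa(z-c_P)]\,\nu(dz).
\]
Then $\tau=\kappa(\rv Z-c_P)$ and $|\tau|\le2\kappa$. Given either input, the laws of $\rv S^P$ and $\rv Z$ are within total variation distance $\alpha$ and $\kappa$ of $\nu$, respectively. Couple them so that they differ with probability at most $\alpha+\kappa$.

If $\rv S^P$ is replaced by $\rv Z$ in (\ref{eq:A}), both expectations equal $\int z(1-\tau^2)/(1+a\tau)\,d\nu$. So $A(a)$ is unchanged if $\rv S^P$ is replaced by $\rv S^P-\rv Z$. Both fractions in (\ref{eq:A}) are within $6\kappa$ of one, $|\rv S^P-\rv Z|\le2$, and $\E_\pm\rv Z=c_P\pm\kappa\sigma_P^2$. Therefore
\[
A(a)\ge2\kappa\sigma_P^2-2\alpha-8\alpha^2-24\kappa(\alpha+\kappa).
\]
Choose $\kappa=(\alpha+2200\alpha^2)/\sigma_P^2$. For small $\alpha$ we have $\kappa\le13\alpha$, and then $A(a)\ge24\alpha^2$. The capacity of $\rv X\to\rv Z$ is at most
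\begin{align*}
\max_{x=\pm1}\int(1+x\tau)\ln(1+x\tau)\,d\nu&=\frac{\kappa^2\sigma_P^2}2+O(\kappa^3)\\
&=\frac{\alpha^2}{2\sigma^2}+O(\alpha^3),
\end{align*}
uniformly in $P$. Lemma~\ref{lem:genie} gives (\ref{eq:low}).

\emph{Proof of (\ref{eq:sym}).} On a symmetric channel $\rv S^P=\rv S$, and $\nu$ is uniform on $[-1,1]$. If the law of $(\rv S,\tau)$ given $+1$ equals that of $(-\rv S,-\tau)$ given $-1$, then
\begin{equation}
A(a)=-2\,\E_+\Big[\rv S\,\frac{1-\tau}{1-a^2\tau^2}\Big].\label{eq:Asym}
\end{equation}
Use the same law for $\rv Z$, now with $\kappa\le4\alpha$. Given $+1$, couple $\rv S$ and $\rv Z$ through a common quantile. Given $-1$, use the mirror image of this coupling. The two distribution functions differ by at most $\alpha+\kappa$, and the density of $\rv Z$ is at least $1/4$. So $\rv D=\rv S-\rv Z$ satisfies $|\rv D|\le20\alpha$.

We have $\E_+\rv D=\alpha-\kappa/3$. Also $\E_+\rv S^2=\E_+\rv Z^2=1/3$, which gives $\E_+[\rv D\rv Z]=-\E_+[\rv D^2]/2=O(\alpha^2)$. As before, $\rv S$ may be replaced by $\rv D$ in (\ref{eq:Asym}). The fraction there equals $1-\kappa\rv Z+O(\kappa^2)$. Hence, for an absolute $K_1>0$,
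\[
A(a)\ge2(\kappa/3-\alpha)-K_1\alpha^3 .
\]
Take $\kappa=3\alpha+3K_1\alpha^3$. Then $A(a)\ge K_1\alpha^3$, and the capacity of $\rv X\to\rv Z$ is $\kappa^2/6+O(\kappa^4)=3\alpha^2/2+O(\alpha^4)$. Taking $c=0$ and $s=6\alpha$ in (\ref{eq:rho1}) shows that $\Io\ge3\alpha^2/2$, and (\ref{eq:sym}) follows.

\emph{Proof of (\ref{eq:high}).} Let $r=\sqrt{2\mu}<1$. Let $\rv Z$ be an erasure if $\rv X\rv S\le r$, and let $\rv Z=\rv X$ otherwise. This is an erasure channel with erasure probability at least $\Pr[\rv U\le r]=r$. Put $p(u)=(1-b(u))/2$. By (\ref{eq:Asym}),
\[
A(a)=2\mu-2\int_0^ru(1-p(u))\,du=2\int_0^rup(u)\,du .
\]
This is positive because $p$ is nonincreasing and $\mu>0$. Lemma~\ref{lem:genie} gives $\Cb\le(1-r)\ln2$. Finally, the integral in (\ref{eq:gmi}) is at most $\pi^2/(12s)$, and minimizing over $s$ gives the last inequality.
\end{IEEEproof}

\subsection{Discussion on the Worst-Case Gap}
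The closeness of $\Io$ to $I$ was observed numerically in \cite{liu} \cite{source} for particular channels. We now give the sharp bound over all channels. As in information combining \cite{ssz}, the extreme cases are the binary erasure channel (BEC) and the binary symmetric channel (BSC).

\begin{theorem}\label{th:gap}
Among the channels in Section~\ref{sec:model} with a given $I$, the smallest $\Io$ is attained by the BEC or the BSC. Over all these channels,
\begin{equation}
\max\,(I-\Io)=\delta_*:=\ln(1+e^{-s_*}),\label{eq:delta}
\end{equation}
where $s_*$ is the positive solution of $\int_0^{s_*}\frac{z\,dz}{1+e^z}=(\ln2)^2$. The maximum is attained by the BEC with erasure probability $2\ln2/s_*$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:gap}.
\end{IEEEproof}

Numerically, $s_*\approx2.1866$ and $\delta_*\approx0.1064$ nat, which is less than $0.154$ bit. Thus ORBGRAND comes within $0.154$ bit of $I$ on every bit channel. The extremal channel satisfies Theorem~\ref{th:ach}(a), so linear codes do strictly better than the GMI on it.

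\section{Application to Specific Channels and BICM}
\label{sec:app}
\subsection{AWGN and Rayleigh Fading Channels}
Let $\rv Y=\sqrt\gamma\,\rv F\rv X+\rv W$, where $\rv W$ is standard Gaussian and the receiver knows $\rv F\ge0$. For the AWGN channel $\rv F=1$. For Rayleigh fading, $\rv F^2$ is exponential with mean one. Both channels are symmetric, so $I$ is their Shannon capacity.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Linear codes decoded by ORBGRAND achieve rates above $\Io$ for Rayleigh fading at every $\gamma>0$, and for the AWGN channel when $0<\gamma\le1$.
\item[(b)] As $\gamma\to0$, $\Co/I$ tends to $3/\pi$ for the AWGN channel and to $27/32$ for Rayleigh fading.
\item[(c)] For the AWGN channel, as $\gamma\to\infty$,
\[
\frac{\ln2-\Co}{\ln2-I}=\Theta(\gamma^{1/4}).
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Given $\rv F$ and $\rv X=+1$, $\rv T$ is Gaussian with mean $2\gamma\rv F^2$ and variance $4\gamma\rv F^2$.

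(a) Under fading, $\E_+e^{\lambda\rv T}=1/(1-2\gamma\lambda(1+\lambda))$. The poles are $\lambda_0>0$ and $-1-\lambda_0$, so $\rv T$ is two-sided exponential. The density of $|\rv T|$ is proportional to $e^{-\lambda_0z}+e^{-(1+\lambda_0)z}$, which is strictly decreasing. For the AWGN channel the density is
\begin{equation}
2k\cosh(z/2)e^{-z^2/(8\gamma)},\quad k=e^{-\gamma/2}/\sqrt{8\pi\gamma}.\label{eq:dens}
\end{equation}
Its logarithmic derivative is $\frac12\tanh(z/2)-z/(4\gamma)$, which is negative for $z>0$ if $\gamma\le1$. Theorem~\ref{th:ach}(a) applies in both cases.

(b) The larger of two independent uniform variables has density $2u$. Hence $2\alpha=\E\tanh(\max\{|\rv T_1|,|\rv T_2|\}/2)$. By dominated convergence,
\[
2\alpha/\sqrt\gamma\to\E\max\{|\rv F_1\rv W_1|,|\rv F_2\rv W_2|\}.
\]
The limit is $2/\sqrt\pi$ for the AWGN channel. Under fading, $|\rv F\rv W|$ is exponential with mean $1/\sqrt2$, and the limit is $3/(2\sqrt2)$. Now use (\ref{eq:low}) with $\sigma^2=1/3$, and $I\sim\gamma/2$.

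(c) By (\ref{eq:dens}), $\Psi(z)$ lies between $4k\sinh(z/2)e^{-z^2/(8\gamma)}$ and $4k\sinh(z/2)$. Therefore
\[
\mu=k\int_0^\infty\Psi(z)e^{-z/2-z^2/(8\gamma)}dz=\Theta(k^2\sqrt\gamma).
\]
On the other hand,
\[
\ln2-I=k\int_{\mathbb R}e^{z/2-z^2/(8\gamma)}\ln(1+e^{-z})\,dz=\Theta(k).
\]
The claim follows from (\ref{eq:high}).
\end{IEEEproof}

The limits in (b) correspond to losses of about $0.20$ dB and $0.74$ dB, which no codebook can remove. The number $3/\pi$ is also the classical efficiency of the Wilcoxon test in Gaussian noise \cite{hl}.

\subsection{The Z-Channel}
On asymmetric channels the gain over the GMI can be large. Suppose that $+1$ is received as $-1$ with probability $\delta$, while $-1$ is always received correctly. The output $-1$ is the less reliable one and has probability $w=(1+\delta)/2$. Thus $\rv S=-\rv U$ if $\rv U<w$, and $\rv S=\rv U$ otherwise. This gives $\E\rv S=1/2-w^2$ and $\mu=\delta(1+\delta)/8$.

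As $\delta\to1$, we have $\alpha\to0$ and $\sigma^2\to1/12$. By (\ref{eq:ratio}), $\Co/\Io\to4$.

As $\delta\to0$, (\ref{eq:gmi}) gives $\ln2-\Io\sim\pi\sqrt{\delta/24}$. Now take $c=1/4$. Then $\rv V\ge1/4$ when the symbol is received correctly, and $\rv V\ge-5/4$ always. With $s=4\ln(1/\delta)$, (\ref{eq:rho1}) yields
\[
\ln2-\Co\le\delta+\tfrac\delta2\big(\ln2+5\ln\tfrac1\delta\big).
\]
The required redundancy thus drops from order $\sqrt\delta$ to $O(\delta\ln(1/\delta))$, the order required by maximum-likelihood decoding.

\subsection{BICM}
Consider the parallel channel model of BICM used in \cite{source}, with $m$ bit levels coded and decoded separately. By Theorem~\ref{th:gap}, the sum of their GMIs is within $m\delta_*$ of the sum of their mutual informations, for every constellation, labeling and memoryless channel. Theorem~\ref{th:ach} replaces each GMI by $I_*$. Gray-labeled QPSK has two antipodal bit channels, so by Corollary~\ref{cor}(a) its rate in Rayleigh fading is strictly improved at every signal-to-noise ratio.

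\section{Conclusion}
\label{sec:end}
The GMI is in general not the capacity of ORBGRAND, even for linear codes on symmetric channels. We have given a rate that improves on it, determined the capacity to first order in the low-capacity limit, and found the largest gap between the GMI and the mutual information. On symmetric channels of low capacity the gain is necessarily small, by (\ref{eq:sym}), whereas on asymmetric ones it can approach a factor of four. An exact formula for $\Co$ remains open. In particular, we do not know whether $\Co>\Io$ on the AWGN channel at high signal-to-noise ratio.

\appendices
\section{Proofs of Lemmas 1--3}
\label{app:lem}
\subsection{Proof of Lemma \ref{lem:rank}}
Given $\rv U_n=u$, the rank $\rv R_n=1+\sum_{j\ne n}\mathbf 1(\rv U_j<u)$ has variance at most $N/4$. Its mean is within one of $NG_P(u)$. Hence $\E|\rv R_n-NG_P(\rv U_n)|\le1+\sqrt N/2\le2\sqrt N$. Divide by $N$ and sum over $n$. For an i.i.d.\ uniform input the argument is the same, with $u$ in place of $G_P(u)$.

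\subsection{Proof of Lemma \ref{lem:gain}}
We have $\tanh(\rv L/2)=\tanh(s_0\rv V_1/2)\tanh(s_0\rv V_2/2)$. Given $\rv U_1=u$ and $\rv U_2=v$, the sign of $\rv L$ therefore has mean $b(u)b(v)$, and its magnitude is
\[
\ell(u,v)=2\operatorname{artanh}(t(u)t(v)).
\]
In particular $\E\rv L\ge0$, so $\Delta<\E\rv L^2/2$.

Let $f(\rho)=\E\ln(1+e^{-\rho\rv L})$. Then $f'(1)=\Delta/2$ and $f''\le\E\rv L^2/4$. If $\Delta>0$, take $\rho=1-2\Delta/\E\rv L^2\in(0,1)$. Taylor's theorem gives $f(\rho)\le f(1)-\Delta^2/(2\E\rv L^2)$, and (\ref{eq:gain}) follows.

For the second claim, the symmetry of $\ell$ gives
\begin{align}
\Delta&=\iint\ell(u,v)\,[t(u)t(v)-b(u)b(v)]\,du\,dv\notag\\
&=\iint\ell(u,v)\,[t(u)-b(u)]\,[t(v)+b(v)]\,du\,dv.\label{eq:Delta}
\end{align}
The sign of $t(u)-b(u)$ is that of $s_0-\Psi^{-1}(u)/u$. By assumption the latter is nonincreasing and not almost everywhere zero. By (\ref{eq:stat}) it takes both signs. So there is $u_0\in(0,1)$ with $t\ge b$ on $(0,u_0)$ and $t\le b$ on $(u_0,1)$.

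Fix $v>0$. We have $\ell(0,v)=0$, and
\[
\frac{\partial\ell}{\partial u}=s_0t(v)\frac{1-t(u)^2}{1-t(u)^2t(v)^2}
\]
is strictly decreasing in $u$. Hence $\ell(u,v)/u$ is strictly decreasing. Using (\ref{eq:stat}) again,
\begin{multline*}
\int_0^1\ell(u,v)[t(u)-b(u)]\,du\\
=\int_0^1\Big[\frac{\ell(u,v)}u-\frac{\ell(u_0,v)}{u_0}\Big]u\,[t(u)-b(u)]\,du>0 .
\end{multline*}
Since $t(v)+b(v)>0$, (\ref{eq:Delta}) shows that $\Delta>0$.

\subsection{Proof of Lemma \ref{lem:genie}}
Suppose that, for infinitely many $N$, a codebook with at least $e^{NR}$ words is decoded correctly with probability at least $2\epsilon>0$. We show that $R\le\bar R$.

At least a fraction $\epsilon$ of the words have success probability at least $\epsilon$. Among them choose a set $\mathcal B$ with a common composition $P$ and $|\mathcal B|\ge\epsilon e^{NR}/(N+1)$. Let $\vv X$ be uniform on $\mathcal B$, and define
\[
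\Phi=\max_{\underline x'\in\mathcal B}\sum_n(x'_n-\rv X_n)\rv S_n^P .
\]
Condition on $\vv X=\underline x$. Correct decoding implies $\Phi\le2\sum_n|\hat{\rv S}_n-\rv S^P_n|$. By Lemma~\ref{lem:rank} and Markov's inequality, $\Phi\le8\sqrt N/\epsilon$ with probability at least $\epsilon/2$. Changing one output changes $\Phi$ by at most $4$, so its conditional variance is at most $4N$ by the Efron--Stein inequality. Chebyshev's inequality bounds the conditional mean, and averaging over $\underline x$ gives
\begin{equation}
\E\Phi\le8\sqrt N/\epsilon+\sqrt{8N/\epsilon}.\label{eq:Phi}
\end{equation}

Generate the second outputs $\vv Z$ associated with $P$. Draw $\vv X'$ from the posterior of $\vv X$ given $\vv Z$, conditionally independently of $(\vv X,\vv Y)$. Let $\vv Z_{-n}$ omit the $n$th entry, and put $a_n=\E[\rv X_n|\vv Z_{-n}]$. By Bayes' rule,
\[
\Pr[\rv X'_n=\pm1\,|\,\vv Z]=\frac{(1\pm a_n)(1\pm\tau_n)}{2(1+a_n\tau_n)} .
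\]
Given $\vv Z_{-n}$, the input $\rv X_n$ equals $\pm1$ with probability $(1\pm a_n)/2$, and $(\rv Y_n,\rv Z_n)$ depends only on $\rv X_n$. Adding the two cases in which $\rv X_n'\ne\rv X_n$, we obtain
\[
\E[(\rv X'_n-\rv X_n)\rv S^P_n\,|\,\vv Z_{-n}]=\tfrac12(1-a_n^2)A(a_n),
\]
where the right side is read as zero if $|a_n|=1$. Since $\vv X'\in\mathcal B$, this and (\ref{eq:Phi}) yield
\[
\sum_n\E(1-a_n^2)\le2\E\Phi/\eta=O(\sqrt N),
\]
with a constant depending on $\epsilon$ and $\eta$.

The bound $h((1+a)/2)\le\sqrt{1-a^2}$ and the Cauchy--Schwarz inequality now give
\[
H(\vv X|\vv Z)\le\sum_nH(\rv X_n|\vv Z_{-n})=O(N^{3/4}).
\]
Thus $\ln|\mathcal B|=I(\vv X;\vv Z)+H(\vv X|\vv Z)\le N\bar R+o(N)$, and $R\le\bar R$.

\section{Proof of Theorem \ref{th:gap}}
\label{app:gap}
\subsection{Extremal Channels}
We have $I=\int_0^1\varphi(b(u))\,du$, where
\[
\varphi(\beta)=\ln2-h\Big(\frac{1-\beta}2\Big)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)} .
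\]
Let $\alpha_*(I)$ be the smaller of the values of $\alpha$ for the BEC and the BSC with mutual information $I$. It is increasing in $I$. As $\Io$ increases with $\alpha$, we must show that $\alpha\ge\alpha_*(I)$.

The nondecreasing functions from $[0,1]$ to $[0,1]$ form a compact convex subset of $L^1$. Its extreme points are the functions $\mathbf 1(u>1-x)$, $0\le x\le1$. It suffices to treat a function $b$ that maximizes $I$ for the given $\alpha$. Since $I$ is convex and continuous in $b$, we may take $b$ to be an extreme point of the section $\int ub=\alpha$. By Dubins' theorem \cite{dubins}, an extreme point of a hyperplane section of a compact convex set is a convex combination of at most two extreme points of that set. Hence
\[
b(u)=\beta\,\mathbf 1(u>1-x)+(1-\beta)\mathbf 1(u>1-y)
\]
with $0\le y\le x\le1$. For such functions,
\begin{align*}
I&=(x-y)\varphi(\beta)+y\ln2,\\
\alpha&=\beta(x-x^2/2)+(1-\beta)(y-y^2/2).
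\end{align*}
If $\beta\in\{0,1\}$, this is a BEC. Otherwise fix $\beta$ and $I$. Then $(x,y)$ ranges over a segment, on which $\alpha$ is concave. The minimum of $\alpha$ is therefore attained where $y=x$, $y=0$ or $x=1$. The case $y=x$ is a BEC.

If $y=0$, then $x=I/\varphi(\beta)$ and $\alpha=\beta x(1-x/2)$, with $\varphi^{-1}(I)\le\beta\le1$. At fixed $I$,
\[
\frac{d\ln\alpha}{d\ln\beta}=1-\frac{\beta\varphi'(\beta)}{\varphi(\beta)}\cdot\frac{1-x}{1-x/2}.
\]
Both fractions on the right are nonnegative and increase with $\beta$. For the first, this holds because $\varphi$ has nonnegative power series coefficients. So $\ln\alpha$ is concave in $\ln\beta$ and is smallest at an endpoint. The endpoints are the BSC and the BEC.

If $x=1$, put $p=(1-\beta)/2$ and $H=\ln2-I=(1-y)h(p)$. Then $\mu=pH^2/(2h(p)^2)$, with $h^{-1}(H)\le p\le1/2$. At fixed $I$,
\[
\frac{d\ln\mu}{d\ln p}=-1+\frac{-2\ln(1-p)}{h(p)}.
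\]
The last fraction increases with $p$: its numerator is convex, its denominator is concave, and both vanish at zero. So $\mu$ is largest, and $\alpha$ smallest, at an endpoint. These are again the BSC and the BEC.

\subsection{The Constant}
Write $F(\mu)=\ln2-\Io$. From (\ref{eq:gmi}), (\ref{eq:stat}) and integration by parts,
\begin{gather*}
F'(\mu)=s_0,\qquad s_0^2\mu=\int_0^{s_0}\frac{z\,dz}{1+e^z},\\
F(\mu)=2s_0\mu+\ln(1+e^{-s_0}).
\end{gather*}
A BEC with erasure probability $\varepsilon$ has $\mu=\varepsilon^2/4$ and gap $F(\mu)-\varepsilon\ln2$. The derivative of the gap in $\varepsilon$ is $s_0\sqrt\mu-\ln2$. As $\varepsilon$ increases from $0$ to $1$, $s_0$ decreases from $\infty$ to $0$, and $s_0\sqrt\mu$ decreases from $\pi/\sqrt{12}$ to $0$. The maximum is therefore at $s_0=s_*$. There $\varepsilon=2\ln2/s_*$ and $\varepsilon\ln2=2s_*\mu$, so the gap equals $\delta_*>0.1$.

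It remains to check that every BSC has a gap below $0.1$. Let $p\le1/2$ be its crossover probability. If $p\ge0.3$, the gap is at most $\ln2-h(0.3)<0.083$. Otherwise put $z=\sqrt p$. Since $\mu=p/2$, the last inequality in (\ref{eq:high}) bounds the gap by
\[
g(z)=\pi z/\sqrt6-h(z^2).
\]
The function $g''(z)=4/(1-z^2)-2\ln(z^{-2}-1)$ is increasing, and it is negative at $z=0.2$. So $g$ is concave on an initial interval containing $0.2$ and convex afterwards. We have $g(0.2)<0.089$ and $0<g'(0.2)<0.012$. The tangent at $0.2$ gives $g<0.094$ on the concave part of $[0,\sqrt{0.3}]$. As $g(\sqrt{0.3})<0.092$, the same bound holds on the convex part. This proves (\ref{eq:delta}).

\end{document}
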